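\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\obs}{P^{\mathrm{obs}}}
\newcommand{\post}{P^{\mathrm{post}}}
\newcommand{\bayes}{P^{\mathrm{Bayes}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\title{When Is Consistent Bayesian Inference Bayesian?\\
A Classification for Smooth Underdetermined Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

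\begin{document}
\maketitle

\begin{abstract}
The consistent Bayesian, or data-consistent, posterior modifies a prior so that its push-forward through a model matches an observed distribution. We determine when this posterior is the large-sample limit of ordinary Bayesian inference from noise-free outputs, starting from a hyperprior on the unknown parameter distribution. We consider a bounded connected open set in $\R^n$, a smooth, bounded, positive prior density, and smooth models with $m<n$ outputs. The prior is the mean of the hyperprior, and disagreement is measured in expected total variation.

Every hyperprior falls into one of two classes. Either it is a species sampling law, such as the Dirichlet process, and the two posteriors agree for every model, or they disagree on an open dense set of models. In particular, every nontrivial hyperprior on densities is in the second class. Approximate agreement has a threshold in the number of outputs. For $m=1$, every species sampling law is a weak limit of hyperpriors on densities that agree asymptotically for all models with almost everywhere nonzero gradient. For $m\ge2$, asymptotic agreement on any nonempty open set of models forces hyperpriors on densities to collapse weakly to the prior. If the standard predictability assumption also holds with a uniform constant, then for every $m<n$ the update itself tends to zero in total variation, in measure over linear perturbations of the model.
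\end{abstract}

\noindent\textbf{Key words.} stochastic inverse problems, Bayesian inference, Jeffrey's rule, species sampling, uncertainty quantification

\noindent\textbf{AMS subject classifications.} 62A01, 62F15, 60G57, 60G09

\section{Introduction}\label{sec:intro}

The parameters of a physical model often vary from one specimen to the next, while only a few quantities of interest (QoI) can be measured on each specimen. The stochastic inverse problem asks for a distribution of the parameters $\lambda$ that reproduces the observed distribution of the outputs $Q(\lambda)$. With fewer outputs than parameters there are many solutions. Butler, Jakeman and Wildey \cite{BJW} select one by means of a prior density $\pi_0$. Their \emph{consistent Bayesian posterior} is
\begin{equation}\label{eq:post}
\pi^{\mathrm{post}}(\lambda)=\pi_0(\lambda)\,
\frac{\pi^{\mathrm{obs}}(Q(\lambda))}{\pi_0^{Q}(Q(\lambda))},
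\end{equation}
where $\pi_0^Q$ is the density of the push-forward of the prior. The same update occurs in Bayesian melding \cite{PR}, and it is a form of Jeffrey's rule \cite{DZ}.

Opinions differ on whether \eqref{eq:post} is Bayesian inference. It was shown in \cite[Section 7]{BJW} to differ from the classical posterior for a single unknown parameter. Its inferential status is questioned in \cite{MM}. It is now often called data-consistent inversion to distinguish it from Bayesian methods \cite{JBWKW}, while \cite{Shi} develops it as nonparametric Bayesian calibration.

The unknown here is the distribution $P$ of the parameters in the population, so the relevant comparison is with hierarchical inference. One assigns a probability law $\Pi$ to $P$, called a \emph{hyperprior}, and conditions on the outputs of independent specimens. As the sample grows, the predictive distribution for a new specimen converges to a solution of the stochastic inverse problem. We ask when this solution is \eqref{eq:post}.

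For one fixed $Q$, agreement can be arranged by building $Q$ into the hyperprior. A hyperprior describes the population, however, and should not have to change when a sensor is moved. The question is therefore whether a single hyperprior produces \eqref{eq:post}, exactly or approximately, for all models near a given one.

We answer this for smooth models with $m<n$ outputs on a bounded connected open set in $\R^n$, with a smooth, bounded, positive prior density. Call a hyperprior \emph{trivial} if it asserts that the population equals the prior with certainty.
\begin{itemize}
\item \emph{Exact agreement} (Theorem~\ref{thm:exact}). Species sampling hyperpriors give the consistent posterior for every model. Every other hyperprior fails to do so on an open dense set of models. Nontrivial species sampling laws produce atoms with positive probability, so every nontrivial hyperprior on densities fails.
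\item \emph{Two or more QoI} (Theorem~\ref{thm:vector}). If $m\ge2$, atomless hyperpriors that agree asymptotically on a nonempty open set of models converge weakly to the trivial one. Thus no way of smoothing the atoms of a Dirichlet process retains even approximate agreement.
\item \emph{One QoI} (Theorem~\ref{thm:scalar}). If $m=1$, such a smoothing exists for every species sampling law. One sequence of hyperpriors works for all models whose gradient is nonzero almost everywhere.
\item \emph{Predictable data} (Theorem~\ref{thm:pred}). Suppose that the populations have densities and that $\pi^{\mathrm{obs}}\le C\pi_0^Q$, as in \cite{BJW}, with a uniform $C$. For every $m<n$, asymptotic agreement on an open set of models then forces the consistent posterior to approach the prior in expected total variation, in measure over linear perturbations of the model.
\end{itemize}
The classification places no parametric, independence or smoothness condition on the hyperprior. All of the results concern noise-free outputs, as in \cite{BJW}, and data distributed according to the hyperprior.

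Section~\ref{sec:setup} defines the two posteriors and the gap between them. Section~\ref{sec:exact} treats exact agreement and Section~\ref{sec:stab} approximate agreement. The construction for one QoI is in Section~\ref{sec:scalar}. Section~\ref{sec:examples} gives examples, Section~\ref{sec:compare} discusses earlier work, and Section~\ref{sec:conc} concludes.

\section{A population model for the stochastic inverse problem}\label{sec:setup}

We write $Pf=\int f\,dP$ and denote by $Q_\#P$ the push-forward of $P$. The norm $\|\cdot\|$ of a signed measure is its total variation, which is the $L^1$ norm for densities. The following holds throughout.

\begin{assumption}\label{as:main}
The set $\Lambda\subset\R^n$ is bounded, open and connected. The prior $P_0$ has a density $\pi_0$ that is bounded, positive and $C^\infty$ in $\Lambda$. The number of QoI satisfies $1\le m<n$.
\end{assumption}

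Fix a closed ball whose interior contains $\overline\Lambda$. The space of models $\cQ_m$ consists of the smooth maps from this ball to $\R^m$, with the $C^\infty$ topology. For $A\in\R^{m\times n}$ we set $Q_A(x)=Q(x)+Ax$. By Fubini's theorem, for almost every $A$ the Jacobian $DQ_A$ has rank $m$ almost everywhere.

\subsection{Defining the two posteriors}

\begin{definition}
A \emph{hyperprior} $\Pi$ is the law of a random probability measure $P$ on $\Lambda$ with $\E P=P_0$. It is \emph{atomless} if $P$ almost surely has no atoms, and \emph{trivial} if $P=P_0$ almost surely.
\end{definition}

Convergence of hyperpriors means weak convergence of laws, where measures on $\Lambda$ also carry the weak topology. Since the mean is fixed, the set of hyperpriors is tight and closed, hence compact.

Given $P$, let $\lambda_0,\lambda_1,\dots$ be independent with law $P$, and put $\obs=Q_\#P$. The sequence $(Q(\lambda_i))_{i\ge1}$ determines $\obs$, and is conditionally independent of $P$ given $\obs$. By martingale convergence, the predictive law of $\lambda_0$ given $Q(\lambda_1),\dots,Q(\lambda_N)$ converges, almost surely on each Borel set, to
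\[
\bayes=\E[P\mid\obs].
\]
Let $(P_0^q)$ be the disintegration of $P_0$ along $Q$. The consistent posterior is
\[
\post=\int P_0^q\,\obs(dq).
\]
Since $\E\obs=Q_\#P_0$, the choice of version of the disintegration almost surely does not matter. When densities exist, $\post$ is given by \eqref{eq:post}. Both $\bayes$ and $\post$ push forward to $\obs$.

\begin{definition}
The \emph{gap} is $\Delta(\Pi,Q)=\E\|\bayes-\post\|$.
\end{definition}

\begin{remark}
For exact agreement, nothing is lost by using the mean of $P$ as the prior. Suppose that $\bayes=\int R^q\,\obs(dq)$ for nonrandom probability measures $R^q$ on the contours $Q^{-1}(q)$. These could come from another prior, or from any ansatz as in \cite{BE3}, and could depend on $Q$. Taking expectations shows that $(R^q)$ is the disintegration of $\E P$.
\end{remark}

\subsection{Tests for agreement}

Let $\lambda_0'$ be drawn from $P_0^{Q(\lambda_0)}$, conditionally independently of everything else. Given $\obs$, the laws of $\lambda_0$ and $\lambda_0'$ are $\bayes$ and $\post$. Therefore
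\begin{equation}\label{eq:resample}
\Delta(\Pi,Q)=\|\law(\lambda_0,\obs)-\law(\lambda_0',\obs)\|.
\end{equation}

\begin{lemma}\label{lem:test}
Let $f\in L^1(P_0)$ satisfy $Q_\#(fP_0)=0$, and let $\varphi$ be measurable with $|\varphi|\le1$. For every $T>0$,
\[
\bigl|\E[f(\lambda_0)\,\varphi(Q(\lambda_0),\obs)]\bigr|
\le T\Delta(\Pi,Q)+2\int_{|f|>T}|f|\,dP_0 .
\]
\end{lemma}

\begin{proof}
The expectation vanishes when $\lambda_0$ is replaced by $\lambda_0'$, since $P_0^qf=0$ for $Q_\#P_0$-almost every $q$. Apply \eqref{eq:resample} to the part where $|f|\le T$. For the remainder, use that $\lambda_0$ and $\lambda_0'$ both have law $P_0$.
\end{proof}

There is a useful family of such $f$ that depends polynomially on $Q$. Let $I$ be a set of $m+1$ column indices, and let $B\in\R^{m\times n}$ have rows $B_1,\dots,B_m$. Define $V_I(B)\in\R^n$ by requiring that $V_I(B)\cdot\xi$ be the determinant with rows $\xi,B_1,\dots,B_m$ and columns $I$. The field $V_I(DQ)$ is orthogonal to each $\nabla Q_l$, and it is divergence free by the Piola identity. For $\alpha\in C_c^\infty(\Lambda)$ put
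\begin{equation}\label{eq:f}
f_Q=\frac{V_I(DQ)\cdot\nabla\alpha}{\pi_0}.
\end{equation}
This function is bounded and continuous. Integration by parts gives $\int\phi(Q)f_Q\,dP_0=0$ for all smooth $\phi$, so $Q_\#(f_QP_0)=0$.

\section{Hyperpriors that yield the consistent solution}\label{sec:exact}

\begin{definition}[cf.\ \cite{Pitman}]
A hyperprior is a \emph{species sampling law} if it is the law of
\begin{equation}\label{eq:ss}
P=\sum_{i\ge1}w_i\delta_{X_i}+\Bigl(1-\sum_{i\ge1}w_i\Bigr)P_0 ,
\end{equation}
where $w_1\ge w_2\ge\dots\ge0$ are random with $\sum_iw_i\le1$, and the $X_i$ are independent draws from $P_0$, independent of the weights.
\end{definition}

The Dirichlet and Pitman--Yor processes are examples. To recognize this class we use, for $k\ge0$ and $I,\alpha$ as in \eqref{eq:f},
\begin{equation}\label{eq:p}
p^{\Pi}_{k,I,\alpha}(Q)=\E\bigl[f_Q(\lambda_0)\,(PQ_1)^k\bigr]=\E\bigl[(Pf_Q)(PQ_1)^k\bigr].
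\end{equation}
This is a continuous homogeneous polynomial of degree $k+m$ on $\cQ_m$. The factor $PQ_1$ is a bounded function of $\obs$. By Lemma~\ref{lem:test}, all these polynomials vanish at any $Q$ with $\Delta(\Pi,Q)=0$.

We first need an algebraic fact.

\begin{lemma}\label{lem:alg}
Let $G$ be a finite-dimensional space of smooth functions on $\Lambda$ containing the linear functions. Let $g\mapsto\Psi(g)$ be a polynomial on $G$ of degree at most $k$ whose coefficients are distributions on $\Lambda$. Suppose that
\begin{equation}\label{eq:wedge}
\partial_lg\;\partial_i\Psi(g)=\partial_ig\;\partial_l\Psi(g)
\qquad\text{for all $g\in G$ and all $i,l$.}
\end{equation}
Then $\Psi(g)=\sum_{r=0}^kc_r(g)\,g^r$ for some real polynomials $c_r$ on $G$.
\end{lemma}

\begin{proof}
Write $g=a\cdot x+g_0$, with $g_0$ in a fixed complement of the linear functions. Replace the variables $(a,g_0)$ by $(z,g_0)$, where $z=\nabla g=a+\nabla g_0(x)$. This substitution and its inverse are linear with smooth coefficients. They therefore act on polynomials with distribution coefficients and preserve degrees.

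Let $F_i$ be $\partial_i\Psi$ expressed in the new variables. Then \eqref{eq:wedge} reads $z_lF_i=z_iF_l$. Since $n\ge2$, we can take $l\ne i$ and set $z_i=0$, which shows that $F_i=z_iR_i$ for a polynomial $R_i$. Substituting back gives $R_i=R_l$. In the original variables,
\[
\nabla\Psi(g)=R(g)\nabla g,
\]
where $R$ has degree at most $k-1$, and $R=0$ if $k=0$. Equality of mixed derivatives shows that $R$ satisfies \eqref{eq:wedge}. By induction, $R(g)=\sum_{r<k}c'_r(g)g^r$. Hence $\Psi(g)-\sum_{r<k}c_r'(g)g^{r+1}/(r+1)$ has zero gradient. As $\Lambda$ is connected, its coefficients are constants.
\end{proof}

\begin{proposition}\label{prop:ss}
If all the polynomials \eqref{eq:p} vanish identically on $\cQ_m$, then $\Pi$ is a species sampling law.
\end{proposition}

\begin{proof}
Let $\Pi_x$ be the conditional law of $P$ given $\lambda_0=x$, and put
\[
\Psi_k(g)(x)=\int(Pg)^k\,\Pi_x(dP).
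\]

\emph{Step 1: $\Psi_k(g)$ is a function of $g$.}
Given $i\ne l$, take $Q_1=g$, and let $Q_2,\dots,Q_m$ be distinct coordinates other than $x_i$ and $x_l$. This is possible because $m<n$. Let $I$ consist of $i$, $l$ and the indices of these coordinates. The hypothesis becomes
\[
\int\Psi_k(g)\,(\partial_i\alpha\,\partial_lg-\partial_l\alpha\,\partial_ig)\,dx=0,
\]
which is \eqref{eq:wedge}. Apply Lemma~\ref{lem:alg} with $G$ the polynomials on $\R^n$ of degree at most $d$, for every $k$ and every $d\ge1$. Only countably many coefficients are involved. So there is a set $\Lambda'$ of full measure such that, for all $x,y\in\Lambda'$, all $k$ and all polynomials $g$,
\begin{equation}\label{eq:xy}
g(x)=g(y)\quad\Longrightarrow\quad\Psi_k(g)(x)=\Psi_k(g)(y).
\end{equation}

\emph{Step 2: removing the sampled atom.}
Fix distinct $x,y\in\Lambda'$. By the Stone--Weierstrass theorem, the polynomials with $g(x)=g(y)$ are dense in the continuous functions on the compact space obtained from $\overline\Lambda$ by identifying $x$ with $y$. For each of them, \eqref{eq:xy} says that the bounded variable $Pg$ has the same law under $\Pi_x$ and $\Pi_y$. By the Cram\'er--Wold theorem, so does the image of $P$ in this quotient space. Equivalently,
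\[
\bigl(P\{x\}+P\{y\},\;P|_{\Lambda\setminus\{x,y\}}\bigr)
\]
has the same law under $\Pi_x$ and $\Pi_y$.

The mean measure of $\Pi_x$ has at most countably many atoms. Hence, for almost every pair $(x,y)$, we have $P\{y\}=0$ almost surely under $\Pi_x$ and $P\{x\}=0$ almost surely under $\Pi_y$. The law of $(P\{x\},P|_{\Lambda\setminus\{x\}})$ under $\Pi_x$ is thus the same for almost all $x$. In other words,
\begin{equation}\label{eq:indep}
\lambda_0\ \text{ is independent of }\ (W,P^-):=\bigl(P\{\lambda_0\},\,P|_{\Lambda\setminus\{\lambda_0\}}\bigr).
\end{equation}

\emph{Step 3: the law of a sample.}
Fix a partition of $\{0,\dots,N\}$. Let $E$ be the event that $\lambda_i=\lambda_l$ exactly when $i$ and $l$ lie in the same block. Suppose that the block containing $0$ has $r$ elements. Let $\phi$ be bounded, and let $F$ be a bounded function of the values on the other blocks.

Given $(P,\lambda_0)$, the expectation of $1_EF$ is $W^{r-1}$ times an integral against a product of copies of $P^-$. By \eqref{eq:indep},
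\[
\E[\phi(\lambda_0)1_EF]=(P_0\phi)\,\E[1_EF].
\]
By exchangeability the same holds for each block. So, conditionally on $E$, the block values are independent with law $P_0$.

The probability of $E$ depends only on the law of the ranked atom masses $(w_i)$ of $P$. A sample from \eqref{eq:ss} with these weights therefore has the same law as $(\lambda_0,\dots,\lambda_N)$, for every $N$. A random probability measure is the almost sure weak limit of its empirical measures, so $P$ has the law of \eqref{eq:ss}.
\end{proof}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:main}, every hyperprior $\Pi$ satisfies exactly one of the following.
\begin{enumerate}
\item[(i)] $\Pi$ is a species sampling law, and $\Delta(\Pi,Q)=0$ for every Borel map $Q$ into a Euclidean space.
\item[(ii)] There is a nonzero continuous homogeneous polynomial $p$ on $\cQ_m$ such that $\Delta(\Pi,Q)>0$ whenever $p(Q)\ne0$.
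\end{enumerate}
In case (ii) the gap is positive on an open dense subset of $\cQ_m$. Moreover, there is $R\in\cQ_m$ such that, for every $Q\in\cQ_m$, the gap vanishes at $Q+tR$ for only finitely many $t\in\R$.
\end{theorem}

\begin{proof}
Let $P$ be given by \eqref{eq:ss}. Its conditional mean given the weights and all the $Q(X_i)$ is
\[
\sum_iw_iP_0^{Q(X_i)}+\Bigl(1-\sum_iw_i\Bigr)P_0=\post .
\]
These variables determine $\obs$, and $\post$ is a function of $\obs$. Hence $\bayes=\post$.

If $\Pi$ is not a species sampling law, Proposition~\ref{prop:ss} provides a nonzero polynomial $p$ of the form \eqref{eq:p}. Choose $R$ with $p(R)\ne0$. For every $Q$, the polynomial $t\mapsto p(Q+tR)$ has leading coefficient $p(R)$. This gives the last assertion and the density of the open set $\{p\ne0\}$.
\end{proof}

\begin{cor}
Under Assumption~\ref{as:main}, every nontrivial atomless hyperprior satisfies (ii).
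\end{cor}

\begin{proof}
If \eqref{eq:ss} has no atoms, then all $w_i$ vanish and $P=P_0$.
\end{proof}

\section{Stability of the classification}\label{sec:stab}

A procedure that is not Bayesian may still be a limit of Bayesian procedures. We therefore consider sequences of hyperpriors, writing $\E_j$ for expectation under $\Pi_j$.

\begin{definition}
Let $\cU\subset\cQ_m$ be nonempty and open. A sequence $(\Pi_j)$ \emph{agrees asymptotically on $\cU$} if $\Delta(\Pi_j,Q)\to0$ for each $Q\in\cU$.
\end{definition}

\begin{proposition}\label{prop:limit}
If $(\Pi_j)$ agrees asymptotically on $\cU$, then each of its limit points is a species sampling law.
\end{proposition}

\begin{proof}
The last expression in \eqref{eq:p} is continuous in $\Pi$. By Lemma~\ref{lem:test}, the polynomials of a limit point vanish on $\cU$, and hence identically. Now apply Proposition~\ref{prop:ss}.
\end{proof}

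A weak limit discards the small-scale structure of the populations, but that structure is still visible in $\obs$. We will record it by a measure on pairs consisting of a point and a Jacobian matrix. Let
\[
\cW=\{(x,DQ(x)):\ x\in\Lambda,\ Q\in\cU,\ \operatorname{rank}DQ(x)=m\}.
\]
Linear perturbations of $Q$ show that $\cW$ is a nonempty open subset of $\Lambda\times\R^{m\times n}$.

Let $Q\in\cU$, $\alpha\in C_c^\infty(\Lambda)$ and $\vartheta\in C_c^\infty(\R^{m\times n})$. We call $(Q,\alpha,\vartheta)$ \emph{admissible} if, for every $A\in\operatorname{supp}\vartheta$, the model $Q_A$ lies in $\cU$ and has rank $m$ on $\operatorname{supp}\alpha$.

\begin{lemma}\label{lem:jet}
Let $\Theta$ be a Radon measure on $\cW$ such that
\begin{equation}\label{eq:jet}
\int V_I(B)\cdot\nabla\alpha(x)\;\vartheta(B-DQ(x))\,\Theta(dx,dB)=0
\end{equation}
for all $I$ and all admissible triples. Then $\nabla_B\Theta=0$ in the sense of distributions.
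\end{lemma}

\begin{proof}
Fix $(x^0,B^0)\in\cW$ and $Q\in\cU$ with $DQ(x^0)=B^0$. Sums of products $\alpha(x)\vartheta(A)$ are dense in the test functions on a small product neighborhood of $(x^0,0)$. We may thus replace the product in \eqref{eq:jet} by $F(x,DQ(x)+A)$, for any test function $F$ supported near $(x^0,B^0)$. This gives
\[
\int V_I(B)\cdot\Bigl(\nabla_xF+\sum_{l=1}^mD^2Q_l(x)\,\nabla_{B_l}F\Bigr)\,d\Theta=0 .
\]
Let $S$ run through a basis of the symmetric matrices, and add a small multiple of $(x-x^0)^\top S(x-x^0)$ to $Q_l$. The new model lies in $\cU$ and has the same Jacobian at $x^0$. Subtracting the two identities yields, for $F$ supported near $(x^0,B^0)$,
\[
\int SV_I(B)\cdot\nabla_{B_l}F\,d\Theta=0 .
\]
With the other rows fixed, $B_l\mapsto V_I(B)$ is linear and antisymmetric. So $SV_I(B)$ has zero divergence in $B_l$, and therefore $SV_I(B)\cdot\nabla_{B_l}\Theta=0$. Since $B^0$ has rank $m<n$, some $V_I(B^0)$ is nonzero. For this $I$ and for $B$ near $B^0$, the vectors $SV_I(B)$ span $\R^n$. Hence $\nabla_{B_l}\Theta=0$ near $(x^0,B^0)$.
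\end{proof}

In both applications of this lemma we use the notation
\[
u=\frac{y-x}{|y-x|},\qquad D(x,y)=\int_0^1DQ(x+t(y-x))\,dt,
\]
so that
\begin{equation}\label{eq:chord}
Q_A(y)-Q_A(x)=|y-x|\,(D(x,y)+A)\,u .
\end{equation}

\subsection{Two or more quantities of interest}

A small cluster of parameters is mapped to a small cluster of outputs. When $m\ge2$, the orientation of the image carries information about the Jacobian, and hence about the position of the cluster along its contour. Bayes' theorem uses this information, and the consistent posterior does not.

\begin{theorem}\label{thm:vector}
Let Assumption~\ref{as:main} hold with $m\ge2$. If atomless hyperpriors $\Pi_j$ agree asymptotically on a nonempty open set $\cU\subset\cQ_m$, then they converge to the trivial hyperprior.
\end{theorem}

\begin{proof}
By compactness and Proposition~\ref{prop:limit}, we may assume that $\Pi_j$ converges to the law of \eqref{eq:ss}. We must show that $c=\E\sum_iw_i^2$ is zero.

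Under $\Pi_j$ we have $\lambda_0\ne\lambda_1$ almost surely, so the direction $u$ from $\lambda_0$ to $\lambda_1$ is defined. Along a subsequence, the laws of $(\lambda_0,\lambda_1,u)$ converge weakly on $\Lambda\times\Lambda\times S^{n-1}$. Off the diagonal $x=y$, the limit is $(1-c)P_0\otimes P_0$, with $u$ determined by $(x,y)$. On the diagonal it is a measure $\nu(dx,du)$ whose first marginal is $cP_0$.

For $z\in\R^m$ put $\psi(z)=z_1^2/|z|^2$, with $\psi(0)=0$. Take an admissible triple and apply Lemma~\ref{lem:test} to $Q_A$, with $\varphi(q,\obs)=\int\psi(q'-q)\,\obs(dq')$. Integrate against $\vartheta(A)\,dA$. By \eqref{eq:chord} and dominated convergence, $\E_jK(\lambda_0,\lambda_1,u)\to0$, where
\[
K(x,y,u)=\int\vartheta(A)\,f_{Q_A}(x)\,\psi\bigl((D(x,y)+A)u\bigr)\,dA .
\]
The function $K$ is bounded. It is continuous because the argument of $\psi$ is nonzero for almost every $A$. Its integral against $P_0\otimes P_0$ is zero, since $(Q_A)_\#(f_{Q_A}P_0)=0$. Hence $\int K(x,x,u)\,d\nu=0$. This is \eqref{eq:jet} for
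\[
\Theta(dx,dB)=\pi_0(x)^{-1}\Bigl(\int_{S^{n-1}}\psi(Bu)\,\nu(dx,du)\Bigr)dB .
\]

Choose open balls $O,O'$ with $O\times O'\subset\cW$, and a nonzero $\beta\ge0$ in $C_c^\infty(O)$. By Lemma~\ref{lem:jet}, the function
\[
H(B)=\int\beta(x)\,\psi(Bu)\,\nu(dx,du)
\]
is almost everywhere constant on $O'$. For almost every $B$, both $B_1u$ and $B_2u$ are nonzero $\nu$-almost everywhere. Multiplying the first row of such a $B$ by a fixed $s>1$ strictly increases $\psi(Bu)$ $\nu$-almost everywhere. If $c>0$, it therefore strictly increases $H(B)$. For $s$ close to $1$ this contradicts the constancy of $H$. So $c=0$.
\end{proof}

The resulting lower bound is uniform over hyperpriors, whatever their correlation lengths.

\begin{cor}
Let Assumption~\ref{as:main} hold with $m\ge2$. Let $\cU\subset\cQ_m$ be nonempty and open, let $g$ be bounded and continuous, and let $\varepsilon>0$. There is $\delta>0$ such that every atomless hyperprior with $\operatorname{Var}(Pg)\ge\varepsilon$ has $\Delta(\Pi,Q)\ge\delta$ for some $Q\in\cU$.
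\end{cor}

\begin{proof}
Otherwise a sequence of such hyperpriors would agree asymptotically on $\cU$. Theorem~\ref{thm:vector} would then give $\operatorname{Var}(Pg)\to0$.
\end{proof}

\subsection{The predictability assumption}

The algorithms of \cite{BJW} require $\obs\le CQ_\#P_0$. If $C$ is uniform, the conclusion strengthens from weak convergence to total variation, and it extends to $m=1$.

\begin{theorem}\label{thm:pred}
Let Assumption~\ref{as:main} hold, and let $(\Pi_j)$ agree asymptotically on a nonempty open set $\cU\subset\cQ_m$. Suppose that $P$ almost surely has a density under each $\Pi_j$. Suppose also that there is $C$ such that, for all $j$ and all $Q\in\cU$,
\[
Q_\#P\le C\,Q_\#P_0\qquad\Pi_j\text{-almost surely}.
\]
Fix $Q\in\cU$, and let $\post_A$ be the consistent posterior for $Q_A$. Then
\[
\E_j\|\post_A-P_0\|\longrightarrow0
\]
in Lebesgue measure on bounded subsets of $\{A:Q_A\in\cU\}$.
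\end{theorem}

\begin{proof}
The bound on $Q_\#P$ passes to weak limits, and $Q_\#P_0$ is atomless for some $Q\in\cU$. By Proposition~\ref{prop:limit}, $\Pi_j$ converges to the trivial hyperprior. So the law $M_j$ of $(\lambda_0,\lambda_1)$ converges to $M_\infty=P_0\otimes P_0$. Below, $j=\infty$ refers to the trivial hyperprior.

\emph{Step 1: averaging over linear perturbations.}
Let $\sigma_u$ be Lebesgue measure on the subspace $\{B:Bu=0\}$, which has dimension $m(n-1)$. Put
\[
\Gamma_j(dx,dy,dB)=|x-y|^{-m}\,\sigma_u(dB)\,M_j(dx,dy).
\]
We identify absolutely continuous measures on $\R^m$ with their densities. For any model $Q$ and nonnegative Borel functions $\vartheta$, $a_A$, $b$,
\begin{equation}\label{eq:coarea}
\int\vartheta(A)\,\E_j\bigl\langle(Q_A)_\#(a_AP),(Q_A)_\#(bP)\bigr\rangle_{L^2}\,dA
=\int\vartheta(A)\,a_A(x)\,b(y)\,d\Gamma_j,
\end{equation}
where $A=B-D(x,y)$ on the right.

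To see this, fix $x$. The map $(A,y)\mapsto Q_A(y)-Q_A(x)$ is a submersion for $y\ne x$, so the measure $\delta(Q_A(y)-Q_A(x))\,dA\,dy$ is well defined. It gives no mass to the set where $\operatorname{rank}DQ_A(y)<m$, because the constraint fixes only $Au$ and $n-1\ge m$. By the coarea formula, integrating first in $y$ gives the left side of \eqref{eq:coarea}. By \eqref{eq:chord}, integrating first in $A$ gives the right side.

Since $\pi_0$ is bounded and $m<n$, the case $j=\infty$ shows that $\|\pi_0^{Q_A}\|_{L^2}^2$ is locally integrable in $A$. When $Q_A\in\cU$, we also have
\begin{equation}\label{eq:dom}
\|(Q_A)_\#P\|_{L^2}^2\le C^2\|\pi_0^{Q_A}\|_{L^2}^2 .
\end{equation}
So \eqref{eq:coarea} extends to bounded signed functions when $\vartheta$ has compact support in $\{A:Q_A\in\cU\}$.

\emph{Step 2: a defect measure.}
By \eqref{eq:coarea} and \eqref{eq:dom}, the $\Gamma_j$ are uniformly bounded near every point $(x,x,B)$ with $(x,B)\in\cW$. Away from the diagonal they converge to $\Gamma_\infty$. Hence every subsequence has a further subsequence, and a Radon measure $\Theta\ge0$ on $\cW$, for which
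\begin{equation}\label{eq:defect}
\int F\,d(\Gamma_j-\Gamma_\infty)\longrightarrow\int F(x,x,B)\,\Theta(dx,dB).
\end{equation}
This holds for each bounded continuous $F$ such that, on its support, $x$ stays in a compact subset of $\Lambda$, $B$ stays bounded, and the points with $x=y$ form a compact subset of $\cW$. Indeed, a cutoff in $|x-y|$ splits $F$ into two parts. One is handled by vague convergence, and the other by the weak convergence of $M_j$.

\emph{Step 3: the defect vanishes.}
For an admissible triple, take $a_A=f_{Q_A}$ and $b=1$ in \eqref{eq:coarea}. The expectation on the left equals
\[
\E_j\bigl[f_{Q_A}(\lambda_0)\,\pi^{\mathrm{obs}}(Q_A(\lambda_0))\bigr].
\]
It is zero for $j=\infty$. For almost every $A$ it tends to zero as $j\to\infty$, by Lemma~\ref{lem:test} applied to $f=f_{Q_A}\cdot(\pi_0^{Q_A}\circ Q_A)$ and $\varphi=\pi^{\mathrm{obs}}/(C\pi_0^{Q_A})$. The bound \eqref{eq:dom} permits dominated convergence in $A$. Thus \eqref{eq:defect} shows that $\pi_0^{-1}\Theta$ satisfies \eqref{eq:jet}, and Lemma~\ref{lem:jet} gives $\nabla_B\Theta=0$. Consequently, for $F\in C_c^\infty(\cW)$,
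\[
\int B\cdot\nabla_BF\,d\Theta=-mn\int F\,d\Theta .
\]
On the other hand, each $\sigma_u$ is Lebesgue measure on a subspace of dimension $m(n-1)$. Integrating by parts in that subspace and passing to the limit in \eqref{eq:defect} gives
\[
\int B\cdot\nabla_BF\,d\Theta=-m(n-1)\int F\,d\Theta .
\]
Hence $\Theta=0$, and the left side of \eqref{eq:defect} tends to zero along the whole sequence.

\emph{Step 4: conclusion.}
Fix $\varepsilon>0$, and let $Q\in\cU$ have rank $m$ almost everywhere. Choose a smooth $0\le\beta\le1$ with $P_0(1-\beta)<\varepsilon$, compactly supported in the part of $\Lambda$ where the rank is $m$. Choose $\vartheta\ge0$, equal to $1$ near $0$, with $(Q,\beta,\vartheta)$ admissible. Since $\E_jP=P_0$,
\[
\int\vartheta(A)\,\E_j\|(Q_A)_\#(\beta(P-P_0))\|_{L^2}^2\,dA
=\int\vartheta(B-D(x,y))\,\beta(x)\beta(y)\,d(\Gamma_j-\Gamma_\infty)\longrightarrow0 .
\]
The ranges of the maps $Q_A$ are uniformly bounded for $A\in\operatorname{supp}\vartheta$, so the $L^2$ norm controls the $L^1$ norm. Furthermore,
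\[
\E_j\|\post_A-P_0\|=\E_j\|(Q_A)_\#(P-P_0)\|
\le\E_j\|(Q_A)_\#(\beta(P-P_0))\|+2\varepsilon .
\]
So $(\E_j\|\post_A-P_0\|-2\varepsilon)_+\to0$ in measure on a neighborhood of $A=0$. For general $Q\in\cU$, this argument applies near almost every $A$ with $Q_A\in\cU$. Countably many such neighborhoods cover almost all of these matrices, and $\varepsilon$ is arbitrary.
\end{proof}

\section{A construction for one quantity of interest}\label{sec:scalar}

For $m=1$ the image of a cluster has a length but no orientation beyond a sign. The length can be disguised by randomizing the scale. The following result shows that Theorem~\ref{thm:vector} needs $m\ge2$, and that Theorem~\ref{thm:pred} fails without its uniform bound.

\begin{theorem}\label{thm:scalar}
Let Assumption~\ref{as:main} hold with $m=1$, and let $\Pi$ be a species sampling law. There are hyperpriors $\Pi_j\to\Pi$, under which $P$ has a positive continuous density, such that $\Delta(\Pi_j,Q)\to0$ for every $Q\in\cQ_1$ with $\nabla Q\ne0$ almost everywhere in $\Lambda$.
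\end{theorem}

\begin{proof}
We replace each atom by a thin needle with a random polynomial parametrization, and add a small random background. Put $r=2n+2$ and $k=2r+3$. Fix $j\ge2$ and set $\eta=1/j$. The construction has a small parameter $\varepsilon$, chosen at the end. The symbols $O$ and $o$ refer to $\varepsilon\to0$ with $j$ fixed.

\emph{Step 1: the background.}
Let $(\phi_\ell)_{\ell\in\mathbb Z^n}$ be the real trigonometric system, with sup norm $1$, on a cube whose interior contains $\overline\Lambda$. Let $c_\ell$ be proportional to $(1+|\ell|)^{-n-1}$, with sum $1/4$. With independent $U_\ell$ uniform on $[-1,1]$, put
\[
\xi=\sum_\ell c_\ell U_\ell\,(\phi_\ell-P_0\phi_\ell).
\]
Then $\xi$ is continuous, $|\xi|\le1/2$, $P_0\xi=0$ and $\E\xi=0$. Let $h\in C_c^r(\Lambda)$ satisfy $P_0h=0$ and have Fourier coefficients $h_\ell$. Adding $h$ to $\xi$ amounts to shifting $U_\ell$ by $h_\ell/c_\ell$. Hence
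\begin{equation}\label{eq:mask}
\|\law(\xi+h)-\law(\xi)\|\le\sum_\ell|h_\ell|/c_\ell\le C_0\|h\|_{C^r}.
\end{equation}

\emph{Step 2: the hyperprior.}
Choose $\chi\in C_c^\infty(\Lambda)$ with $0\le\chi\le1$ and $P_0\chi\ge1-1/j$. Take the following independent variables:
\begin{itemize}
\item a center $X$ with law $\chi P_0/P_0\chi$, and a uniform direction $u\in S^{n-1}$;
\item a vector $b=e^SZ\in\R^k$, where $S$ is uniform on $[0,j]$, and $Z$ is independent of $S$ with a smooth even density compactly supported in $\{z_1\ne0\}$;
\item $T\in\R$ and $Y\in\R^n$, with smooth densities compactly supported in the open unit balls.
\end{itemize}
Identify $b$ with the polynomial $b(s)=b_1s+\dots+b_ks^k$. The \emph{needle} is the conditional law, given $(X,u,b)$, of
\[
X+\varepsilon\,b(\varepsilon T)\,u+\varepsilon^{k+2}Y .
\]
Let $\kappa$ be a needle with probability $P_0\chi$, and the fixed measure $(1-\chi)P_0/P_0(1-\chi)$ otherwise. The density of $\E\kappa-P_0$ is the difference between $\chi\pi_0$ convolved with the law of the displacement and $\chi\pi_0$ itself. It is smooth, supported in a fixed compact subset of $\Lambda$, and uniformly $o(1)$.

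Take weights $(w_i)$ as in \eqref{eq:ss}, copies $\kappa_i$ of $\kappa$, and $\xi$, all independent. Put $w=\sum_{i\le j}w_i$, and let $\Pi_j$ be the law of
\begin{equation}\label{eq:Pj}
P=(1-\eta)\Bigl[\sum_{i\le j}w_i\kappa_i+(1-w)P_0\Bigr]
+\Bigl[\eta(1+\xi)P_0+(1-\eta)(\E w)(P_0-\E\kappa)\Bigr].
\end{equation}
For small $\varepsilon$, the second bracket has a positive density and mass $\eta$. So $P$ has a positive continuous density, and $\E P=P_0$. We can couple $\kappa_i$ with $X_i\sim P_0$ by using a needle centered at $X_i$ with probability $\chi(X_i)$. This shows that $\Pi_j\to\Pi$, provided that $\varepsilon$ makes all displacements smaller than $1/j$.

\emph{Step 3: reduction to one needle.}
Resampling $\lambda_0$ along its contour is a contraction in total variation. It fixes every law of the form
\begin{equation}\label{eq:ci}
P_0(dx)\,R(Q(x),d\mu),
\end{equation}
where $R$ is a Markov kernel. By \eqref{eq:resample}, the gap is at most twice the distance from $\law(\lambda_0,\obs)$ to the convex set of laws \eqref{eq:ci}.

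Draw $\lambda_0$ by first selecting a component of \eqref{eq:Pj}, and condition on the weights and on this selection. If the component is $(1-w)P_0$, then $\lambda_0$ has law $P_0$ and is independent of $\obs$. The second bracket and the $\kappa_i$ that are not needles are selected with total probability at most $2/j$. In the remaining case,
\[
\lambda_0=X+\varepsilon\,b(\varepsilon t_0)\,u+\varepsilon^{k+2}y_0,
\]
where $(t_0,y_0)$ is a copy of $(T,Y)$. Given $(u,b,t_0,y_0)$, the law of $\lambda_0$ is a translate of that of $X$ by $O(\varepsilon^2)$. At a cost $o(1)$ in total variation, we may therefore take $\lambda_0$ independent of $(u,b,t_0,y_0)$, with law $\chi P_0/P_0\chi$, and recover $X$ from the last display. This law is within $2/j$ of $P_0$. For the selected needle $\kappa$,
\begin{equation}\label{eq:obsdec}
\obs=a\,Q_\#\kappa+\eta\,Q_\#(\xi P_0)+\mu',
\end{equation}
where $0\le a\le1$, and $\xi$, $\mu'$ and $(\lambda_0,u,b,t_0,y_0)$ are independent.

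Now condition on $\lambda_0=x\in\operatorname{supp}\chi$ and on $u$, and put $\gamma=\partial_uQ(x)$. Assume that
\begin{equation}\label{eq:unif}
\|Q\|_{C^{k+3}}\le j,\qquad 1/j\le|\gamma|\le j .
\end{equation}
All estimates below are uniform under these conditions.

\emph{Step 4: the image of the needle.}
The measure $Q_\#\kappa$ is the law of $G(T,Y)$, where
\[
G(t,y)=Q\bigl(x+\varepsilon[b(\varepsilon t)-b(\varepsilon t_0)]u+\varepsilon^{k+2}(y-y_0)\bigr).
\]
Let $\tilde b$ be the Taylor polynomial of degree $k$ at $s=0$, without its constant term, of
\[
s\longmapsto\varepsilon^{-1}\bigl\{Q\bigl(x+\varepsilon[b(s)-b(\varepsilon t_0)]u\bigr)-Q(x)\bigr\}.
\]
This function is bounded in $C^{k+1}[-1,1]$ and vanishes at $s=\varepsilon t_0$. The map $b\mapsto\tilde b$ converges to $b\mapsto\gamma b$ in $C^1$ on bounded sets. Put
\[
\tilde G(t)=Q(x)+\varepsilon[\tilde b(\varepsilon t)-\tilde b(\varepsilon t_0)].
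\]
By Taylor's theorem, $G(\cdot,y)-\tilde G=O(\varepsilon^{k+2})$ in $C^{r+2}[-1,1]$.

The rescaled maps $(G(\cdot,y)-Q(x))/\varepsilon^2$ and $(\tilde G-Q(x))/\varepsilon^2$ are bounded in $C^{r+2}$ and differ by $O(\varepsilon^k)$ in that norm. Their first derivatives tend to $\gamma b_1$, which is bounded away from zero. The densities of the images of $T$ under them thus differ by $O(\varepsilon^k)$ in $C^r$.

Undo the scaling and average over $y$. The density $g$ of $Q_\#\kappa-\law(\tilde G(T))$ then has integral zero, is supported within $O(\varepsilon^2)$ of $Q(x)$, and satisfies
\[
\|g\|_{C^r}=O(\varepsilon^{k-2-2r})=O(\varepsilon).
\]

\emph{Step 5: removing the dependence on $x$.}
Choose a cylinder $\{x+su+z:|s|<s_0,\ z\perp u,\ |z|<z_0\}$, lying in a fixed compact subset of $\Lambda$, on which $|\partial_uQ|\ge1/(2j)$. Take $z_0$ so small that the middle half of each segment parallel to $u$ has an image containing a fixed neighborhood of $Q(x)$. Both $s_0$ and $z_0$ can be chosen to depend only on $j$. Let $\theta$ be a smooth probability density on $u^\perp$, compactly supported in $|z|<z_0$. Put
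\[
h=g(Q)\,|\partial_uQ|\,\theta(z)/\pi_0
\]
on the cylinder, and $h=0$ elsewhere. A change of variables on each segment shows that $Q_\#(hP_0)$ has density $g$. Also $P_0h=0$ and $\|h\|_{C^r}=O(\varepsilon)$.

Apply \eqref{eq:mask} to the shift $ah/\eta$, conditionally on $(b,t_0,y_0)$. It shows that replacing $Q_\#\kappa$ by $\law(\tilde G(T))$ in \eqref{eq:obsdec} changes the law of $\obs$ by $o(1)$.

Given $t_0$, the law of $\tilde b$ is within $o(1)$ of that of $\gamma b$. This follows from the $C^1$ convergence in Step 4, because $b$ has a continuous compactly supported density. Since $Z$ is symmetric and $S$ is uniform on $[0,j]$,
\[
\|\law(\gamma b)-\law(b)\|\le2(\log j)/j .
\]
Once $\tilde b$ is replaced by $b$ in $\tilde G$, the law of $\obs$ depends on $(x,u)$ only through $Q(x)$.

Choose $\varepsilon=\varepsilon_j$ small enough for Step 2, and so that the $o(1)$ terms total at most $1/j$. This choice does not depend on $Q$. Any fixed $Q$ satisfies the upper bounds in \eqref{eq:unif} for all large $j$. For these $j$ we obtain, with an absolute constant $C_1$,
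\[
\Delta(\Pi_j,Q)\le C_1\Bigl(\frac{\log j}{j}+\Pr\bigl(|\partial_uQ(\lambda)|<1/j\bigr)\Bigr),
\]
where $\lambda\sim P_0$ and $u$ are independent. The right side tends to zero when $\nabla Q\ne0$ almost everywhere.
\end{proof}

Models without critical points in $\overline\Lambda$ form a nonempty open subset of $\cQ_1$. Proposition~\ref{prop:limit} and Theorems~\ref{thm:vector} and~\ref{thm:scalar} therefore identify all possible limits.

\begin{cor}
Under Assumption~\ref{as:main}, consider the limits of sequences of atomless hyperpriors that agree asymptotically on some nonempty open subset of $\cQ_m$. For $m=1$ these are exactly the species sampling laws. For $2\le m<n$ the only one is the trivial hyperprior.
\end{cor}

\section{Examples}\label{sec:examples}

\subsection{The Dirichlet process}

For a Dirichlet process with base measure $aP_0$ \cite{Ferguson}, the predictive law given $\lambda_1,\dots,\lambda_N$ is $(aP_0+\sum_i\delta_{\lambda_i})/(a+N)$. Given only the outputs $q_i=Q(\lambda_i)$, it is
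\[
\frac{a}{a+N}P_0+\frac1{a+N}\sum_{i=1}^NP_0^{q_i}.
\]
Suppose that the $q_i$ are drawn from a fixed $\obs\ll Q_\#P_0$. By the law of large numbers, this measure converges to the consistent posterior on each Borel set. So \eqref{eq:post} can be reached by Bayes' theorem, but from a hyperprior under which the population is almost surely discrete.

\subsection{The role of the hypotheses}

Exceptional models do occur in Theorem~\ref{thm:exact}(ii). If $dP/dP_0$ is a random function of a fixed map $Q_*$, then $P=\post=\bayes$ for that map.

The condition $m<n$ is needed. For an injective model, $\obs$ determines $P$, and every hyperprior has gap zero.

Connectedness is also needed. Suppose that $\Lambda$ consists of two balls with disjoint closures, and that $P$ is obtained from $P_0$ by randomizing the mass of each ball. Then the gap vanishes on the open set of models that map the two closed balls to disjoint sets.

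\section{Comparison with existing approaches}\label{sec:compare}

\subsection{Justifications of the consistent posterior}

The stability results of \cite{BJW}, the maximum entropy property in \cite{Shi} and the minimum divergence property in \cite{JBWKW} concern a fixed model and involve no hyperprior. Our results leave them unaffected. They show that, for populations with densities, these properties cannot in general be read as consequences of conditioning a model-independent belief.

Entropy minimizers also arise as limits of Bayes estimates in the maximum entropy on the mean method \cite{GG}. There the hyperpriors concentrate, and one conditions on data that become exponentially unlikely. This is compatible with our theorems, since the gap averages over data drawn from the hyperprior.

\subsection{Jeffrey's rule and species sampling}

The closest earlier work asks when Jeffrey's rule is ordinary conditioning on a larger space. Diaconis and Zabell \cite{DZ} give such representations for a single update. Skyrms \cite{Skyrms} and Gr\"unwald and Halpern \cite{GH} identify the relevant sufficiency condition for a given observation scheme. Equation \eqref{eq:resample} expresses that condition in our setting. Theorem~\ref{thm:exact} finds all hyperpriors that satisfy it for an open set of observation schemes at once, a classification we have not found in the literature. The direct calculation in part (i) is elementary, and the substance is the converse.

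Hansen and Pitman \cite{HP} characterize species sampling by the form of the prediction rule when the $\lambda_i$ themselves are observed. We assume no form for that rule, and only the outputs are observed. The passage from \eqref{eq:indep} to \eqref{eq:ss} is a version of Kallenberg's characterization of symmetric random measures by their Palm distributions \cite{Kallenberg}. We included a proof to keep the argument self-contained.

Two further ideas are borrowed. The average \eqref{eq:coarea} over linear maps is the device behind energy proofs of projection theorems \cite{Mattila}. The threshold at $m=2$ parallels the role of amenability in the Hunt--Stein theorem \cite{BM}. Dilations of a line admit nearly invariant probability measures, which we used in Section~\ref{sec:scalar}. For $m\ge2$, no probability measure on directions is invariant under $GL(m)$.

\section{Conclusion}\label{sec:conc}

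Under Assumption~\ref{as:main}, the consistent posterior is the large-sample Bayesian answer on an open set of models exactly when the hyperprior is a species sampling law. For atomless populations, approximate agreement can coexist with a nontrivial limiting hyperprior only if there is a single QoI. For populations with densities and a uniform predictability constant, approximate agreement forces the update to vanish, in measure over linear perturbations of the model.

The proofs in Section~\ref{sec:stab} use compactness and give no rates. They also rely on noise-free outputs, since measurement noise would hide the small-scale structure that they detect. We do not know whether the total variation conclusion of Theorem~\ref{thm:pred} holds for $m\ge2$ without the predictability assumption.

\end{document}
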